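# General Position Maximizes the Mean Number of Optimal Partitions of a Parametric Linear Program with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Adler and Monteiro solves a parametric right-hand side linear program with a bounded number of LP solves per optimal partition, however degenerate the data are. We ask how many optimal partitions a degenerate problem has on average. Fix an $m\times n$ constraint matrix of rank $m$, a cost vector, and a right-hand side that varies along $p$ independent directions. Reverse each sign constraint independently with probability $1/2$. Condition either on solvability or on strict primal and dual feasibility, in both cases for some value of the parameter. We prove that, for every $k$, the mean number of optimal partitions with a $k$-dimensional optimality region is largest for data in general position, and that the mean total number is strictly smaller for all other data. For $p=1$ the sharp bound on the total is $1+2m(n-m+1)/(n+1)$, which extends the average-case count of Adler and Haimovich to degenerate data. For $p=m$ we obtain the sharp form of the bound of Varchenko and of Fukuda, Tamura, and Tokuyama on the mean number of faces of a chamber of a hyperplane arrangement.

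**Key Words.** Parametric linear programming, Optimal partition, Degeneracy, Sign-invariant model, Hyperplane arrangements.

## 1. Introduction

We consider the multiparametric right-hand side linear programming (RHS LP) problem

$$(P^\sigma_\lambda)\qquad \min\{c^Tx \mid Ax=b+H\lambda,\ \sigma_jx_j\ge 0 \text{ for } j=1,\dots,n\}.$$

Here $A$ is an $m\times n$ matrix of rank $m$, $H$ is an $m\times p$ matrix of rank $p\ge1$, the parameter $\lambda$ ranges over $\mathbf R^p$, and $\sigma\in\{1,-1\}^n$ gives the senses of the inequalities.

For $p=1$, Adler and Monteiro [4] showed that the optimal partitions correspond exactly to the breakpoints and the linear pieces of the optimal value function. They also gave an algorithm whose cost is proportional to the number of these partitions. Its advantage over the parametric simplex method arises on degenerate data. The number of partitions can be exponential [13], and there are problems on which it is exponential for every nontrivial choice of the direction of variation (see [5], where the dual form is treated). This suggests a question: *is a degenerate problem typically more complicated or less complicated than a nondegenerate one?*

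The probabilistic analyses known to us exclude the problems to which this question refers. Smoothed analysis [15] adds noise, which removes degeneracy. The sign-invariant model fixes the data and chooses $\sigma$ at random, so it preserves all linear dependencies, but it has been analyzed under nondegeneracy assumptions. Under such assumptions, Adler [1] and Haimovich [9] proved that a nonempty one-parameter path has linear expected length. Quadratic bounds for complete simplex algorithms followed [2], [3], [16]. For degenerate data it is useless to count all optimal bases: if $b=0$ and $c=0$, every basis is optimal at $\lambda=0$ for every $\sigma$. Optimal partitions do not have this defect.

We answer the question in the sign-invariant model, for every $p$. Let $\sigma$ be uniform either on the sign vectors for which some $(P^\sigma_\lambda)$ is solvable, or on those for which some $(P^\sigma_\lambda)$ and its dual are strictly feasible. Then general position maximizes the mean number of optimality regions of each dimension, and any departure from it strictly lowers the mean total (Theorem 3.1). The value in general position is a routine count, which for $p=1$ is that of [1] and [9]. Our contribution is the inequality for all other data, together with the case of equality.

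A limiting argument does not give this inequality, because the conditioning events change abruptly. For example, let $A=I$, $b=0$, and $H=(1,\dots,1)^T$. All $2^m$ sign vectors give solvable problems and only two give strictly feasible ones. After a generic perturbation of $b$, both numbers equal $m+1$.

The case $p=m$ is a statement about hyperplane arrangements. Varchenko [17] and Fukuda, Tamura, and Tokuyama [7] proved that a chamber has, on average, no more faces of a given dimension than a cube. We obtain the exact maximum for $n$ hyperplanes whose normals span $\mathbf R^m$. For facets, this maximum also follows from a density bound of Rubinstein, Bartlett, and Rubinstein [14]. We have not found it in the literature for the other dimensions.

Section 2 describes the model. Section 3 states and proves the main theorem. Section 4 bounds the average cost of the algorithm of [4], and Section 5 collects some remarks.

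## 2. The Model and Some Background

### 2.1. Notation

Write $[n]=\{1,\dots,n\}$, $X^c=[n]\setminus X$, and $X_{>j}=\{l\in X\mid l>j\}$; the sets $X_{\ge j}$ and $X_{<j}$ are defined likewise. The $j$th column of $A$ is $A_j$, and $A_X$ consists of the columns indexed by $X$. Put

$$\Phi_i(t)=\binom t0+\binom t1+\dots+\binom ti .$$

Let $I\subseteq[n]$ and let $V\subseteq\mathbf R^I$ be an affine subspace, possibly empty. If $V\neq\emptyset$, its direction space is $\operatorname{lin}V$. For $S\subseteq I$, let $V[S]=\{v\in V\mid v_S=0\}$, and let $V|_S$ be the projection of $V$ on the coordinates in $S$.

We call $S$ an *nbc set* of $V$ if $V[S]\ne\emptyset$ and, for every $j\in I$, the coordinate $v_j$ is not identically zero on $V[S_{>j}]$. These are the no-broken-circuit sets of the arrangement cut on $V$ by the coordinate hyperplanes. A subset of an nbc set is an nbc set.

Two affine subspaces $V,V'\subseteq\mathbf R^I$ are *coupled* if one of them is empty or $(\operatorname{lin}V)^\perp\subseteq\operatorname{lin}V'$. This relation is symmetric.

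**Remark 2.1.** If $V$ and $V'$ are coupled, so are $V[S]|_{I\setminus S}$ and $V'|_{I\setminus S}$. Indeed, the orthogonal complement of $(\operatorname{lin}V)[S]|_{I\setminus S}$ is $(\operatorname{lin}V)^\perp|_{I\setminus S}$.

### 2.2. Optimal Partitions and Optimality Regions

The rank conditions on $A$ and $H$ are assumed throughout, so $1\le p\le m\le n$. The dual of $(P^\sigma_\lambda)$ maximizes $(b+H\lambda)^Ty$ subject to $\sigma_js_j\ge0$ for all $j$, where $s=c-A^Ty$. Define

$$U=\{x\mid Ax\in b+\operatorname{range}H\},\qquad W=c+\operatorname{range}A^T .$$

These spaces are coupled, since $\ker A\subseteq\operatorname{lin}U$. Each $x\in U$ determines a unique parameter $\lambda(x)$.

Let $\Sigma$ be the set of $\sigma$ whose closed orthant meets both $U$ and $W$. By duality, $\sigma\in\Sigma$ exactly when $(P^\sigma_\lambda)$ has an optimal solution for some $\lambda$. Let $\Sigma^\circ\subseteq\Sigma$ be the set of $\sigma$ whose open orthant meets both spaces. These are the sign vectors for which some $(P^\sigma_\lambda)$ and its dual are strictly feasible.

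The *optimal partition* $(B,N)$ of a solvable problem has $B=\{j\mid x_j\ne0\text{ for some optimal }x\}$ and $N=B^c$. The strict complementarity theorem [8] gives the following description; compare Lemma 3.1 of [4].

**Proposition 2.1.** *The optimal partition of $(P^\sigma_\lambda)$ is $(B,N)$ if and only if there are $x\in U[N]$ and $s\in W[B]$ such that $\lambda(x)=\lambda$, $\sigma_jx_j>0$ for $j\in B$, and $\sigma_js_j>0$ for $j\in N$.*

For fixed $\sigma$, the *optimality region* of $(B,N)$ is the set of $\lambda$ for which it is the optimal partition. By Proposition 2.1, a nonempty region is convex and relatively open in $\{\lambda\mid b+H\lambda\in\operatorname{range}A_B\}$. Its dimension is therefore $d(B)$, where

$$d(X)=\dim(\operatorname{range}A_X\cap\operatorname{range}H).$$

Let $f_k(\sigma)$ be the number of optimality regions of dimension $k$. Then $\nu(\sigma)=\sum_{k=0}^pf_k(\sigma)$ is the number of optimal partitions.

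### 2.3. Column Spaces

Put $L(X)=\operatorname{range}A_X$ and $L'(X)=\operatorname{range}[A_X,H]$. Then

$$d(X)=\dim L(X)-\dim L'(X)+p. \tag{2.1}$$

Adding one index to $X$ raises $d$ by $0$ or $1$. Inspection of the direction spaces gives the following facts.

**Remark 2.2.**

(a) If $W[X]\ne\emptyset$, then $s_j$ is constant on $W[X]$ if and only if $A_j\in L(X)$.

(b) If $U[X^c]\ne\emptyset$ and $j\in X$, then $x_j$ is nonconstant on $U[X^c]$ if and only if $A_j\in L'(X\setminus\{j\})$.

### 2.4. General Position

The data are in *general position* if both of the following hold.

- **(G1)** Any $m$ columns of $A$ are independent, and so are any $m-p$ columns of $A$ together with the columns of $H$.
- **(G2)** Every $x\in U$ has at least $m-p$ nonzero entries, and every $s\in W$ has at most $m$ zero entries.

These conditions hold outside a proper algebraic subset of the data.

## 3. The Mean Number of Optimality Regions

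For $0\le k\le p$, put

$$r_k=m-p+k,\qquad a_k=\binom n{r_k},\qquad R_k=\frac{a_k\,\Phi_k(r_k)\,\Phi_{p-k}(n-r_k)}{a_0+\dots+a_p}.$$

**Theorem 3.1.** *Let $A$ have rank $m$, let $H$ have rank $p\geq1$, and let $b$ and $c$ be arbitrary. Let $\sigma$ be uniform on $\Sigma$, or uniform on $\Sigma^\circ$ if that set is nonempty. Then:*

(a) *$\mathbf E f_k\le R_k$ for $k=0,\dots,p$.*

(b) *If the data are in general position, equality holds for every $k$.*

(c) *If equality holds for one $k$ with $0<r_k<n$, the data are in general position.*

The proof has four steps. Lemma 3.1 shows that $\Sigma$ and $\Sigma^\circ$ have the same sizes as two families of subsets of $[n]$. Lemma 3.2 counts the pairs formed by a sign vector and one of its optimal partitions. Lemma 3.3, the main step, bounds this count by the number of certain marked cubes in the same families. Lemma 3.4 determines how many such cubes a family can have per member.

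The first lemma is of a classical kind. Part (a) is a primal–dual version of Lawrence's count of the orthants met by a convex set [12]; see Kozma and Moran [11] for related identities between orientations and subgraphs. For $V'=\mathbf R^I$, part (b) is Zaslavsky's count of chambers [18] in its broken-circuit form.

**Lemma 3.1.** *Let $V,V'\subseteq\mathbf R^I$ be coupled.*

(a) *The number of closed orthants meeting both spaces equals the number of $S\subseteq I$ with $V[S]\ne\emptyset$ and $V'[I\setminus S]\ne\emptyset$.*

(b) *The number of open orthants meeting both spaces equals the number of $S\subseteq I$ such that $S$ is an nbc set of $V$ and $I\setminus S$ is an nbc set of $V'$.*

*Proof.* We use induction on $|I|$. The statements are clear if $I$ or one of the spaces is empty. Let $t=\max I$ and $I'=I\setminus\{t\}$. In (b), both counts vanish if coordinate $t$ is identically zero on one of the spaces, so we exclude that case.

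Split the sets $S$ according to whether they contain $t$. Their number is then the sum of the corresponding numbers for the two coupled pairs

$$\big(V[\{t\}]|_{I'},\,V'|_{I'}\big)\qquad\text{and}\qquad\big(V|_{I'},\,V'[\{t\}]|_{I'}\big).$$

We show that the number of orthants satisfies the same recursion. Fix signs $\sigma_j$ for $j\in I'$. Let $T$ be the set of values of coordinate $t$ at the points of $V$ that obey these signs, weakly in (a) and strictly in (b). Define $T'$ from $V'$ in the same way. Both sets are intervals. If either is empty, these signs contribute nothing to any of the three orthant counts. Otherwise we must show that the number of signs $\sigma_t$ allowed by both intervals equals the number of these two intervals that contain $0$.

An interval that misses $0$ allows exactly one sign. An interval that contains $0$ allows both. In (b) this holds because coordinate $t$ is then nonconstant on the space, and the strict sign conditions define a relatively open set. Hence it remains to show that $T$ and $T'$ cannot lie strictly on the same side of $0$.

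Suppose that both lie in $(0,\infty)$; the other case is symmetric. Since $T$ is bounded below, no $z\in\operatorname{lin}V$ satisfies $z_t<0$ and $\sigma_jz_j\ge0$ for $j\in I'$. By Farkas' lemma, some $z\in(\operatorname{lin}V)^\perp\subseteq\operatorname{lin}V'$ satisfies these inequalities. Then $T'$ is unbounded below, a contradiction. □

Define

$$\mathcal F=\{X\subseteq[n]\mid U[X^c]\ne\emptyset,\ W[X]\ne\emptyset\},$$

$$\mathcal F^\circ=\{X\subseteq[n]\mid X^c\text{ is an nbc set of }U,\ X\text{ is an nbc set of }W\}.$$

By Lemma 3.1,

$$|\Sigma|=|\mathcal F|,\qquad|\Sigma^\circ|=|\mathcal F^\circ|. \tag{3.1}$$

Every basis belongs to $\mathcal F$, so $\Sigma$ is never empty.

Now consider triples $(B,J,K)$ with $J\subseteq B\subseteq[n]$ and $K\subseteq N=B^c$. A triple is *admissible* if it satisfies:

- **(A1)** $U[N\cup J]\ne\emptyset$, and $x_j\not\equiv0$ on $U[N\cup J_{>j}]$ for every $j\in B$.
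- **(A2)** $W[B\cup K]\ne\emptyset$, and $s_j\not\equiv0$ on $W[B\cup K_{>j}]$ for every $j\in N$.

It is *strictly admissible* if it also satisfies:

- **(A3)** $s_j\not\equiv0$ on $W[(B\setminus J)_{>j}]$ for every $j\in B$.
- **(A4)** $x_j\not\equiv0$ on $U[(N\setminus K)_{>j}]$ for every $j\in N$.

**Lemma 3.2.** *The sum $\sum_{\sigma\in\Sigma}f_k(\sigma)$ is the number of admissible triples with $d(B)=k$. The same sum over $\Sigma^\circ$ is the number of strictly admissible triples with $d(B)=k$.*

*Proof.* Fix $(B,N)$. By Proposition 2.1, it is an optimal partition for $\sigma$ exactly when the open orthant of $\sigma_B$ meets $U[N]|_B$ and that of $\sigma_N$ meets $W[B]|_N$. These are separate conditions on $\sigma_B$ and $\sigma_N$. Apply Lemma 3.1(b) to each, with $V'$ the whole space. The two counts are the numbers of sets $J$ and $K$ satisfying (A1) and (A2). This proves the first statement.

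Such a $\sigma$ lies in $\Sigma^\circ$ exactly when, in addition, the open orthant of $\sigma_N$ meets $U|_N$ and that of $\sigma_B$ meets $W|_B$. Necessity is clear. For sufficiency, take $x$ as in Proposition 2.1 and $x'\in U$ with strict signs $\sigma_N$ on $N$. For small $\varepsilon>0$, the point $(1-\varepsilon)x+\varepsilon x'$ has strict signs $\sigma$. The same argument applies to $W$.

The pairs $(U[N]|_B,W|_B)$ and $(W[B]|_N,U|_N)$ are coupled by Remark 2.1. Applying Lemma 3.1(b) to them gives (A1)–(A4). The two additional nonemptiness requirements follow from (A1) and (A2). □

Let $\mathcal G$ be a family of subsets of $[n]$. A *cube* of $\mathcal G$ is an interval $[Y,Z]=\{T\mid Y\subseteq T\subseteq Z\}$ contained in $\mathcal G$ and satisfying

$$d(Z)-d(Y)=|Z\setminus Y|.$$

On a cube, $d(T)=d(Y)+|T\setminus Y|$. Let $M_k(\mathcal G)$ be the number of pairs formed by a cube and a member $X$ of that cube with $d(X)=k$.

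The next construction is modeled on the decomposition behind the convolution formula for the Tutte polynomial [6], [10], which corresponds to a homogeneous problem with no parameter.

**Lemma 3.3.** *There are at most $M_k(\mathcal F)$ admissible triples with $d(B)=k$, and at most $M_k(\mathcal F^\circ)$ strictly admissible ones.*

*Proof. Construction.* Let $(B,J,K)$ be admissible. For $j\in K$, the coordinate $s_j$ vanishes somewhere on $W[B\cup K_{>j}]$ but not everywhere, so it is nonconstant there. Likewise, for $j\in J$, the coordinate $x_j$ is nonconstant on $U[N\cup J_{>j}]$. Remark 2.2 gives

$$\text{the columns of }A_K\text{ are independent modulo }L(B),\qquad L'(B\setminus J)=L'(B). \tag{3.2}$$

Put

$$J^*=\{l\in J\mid A_l\notin L(B\setminus J_{\ge l})\},\qquad K^*=\{l\in K\mid A_l\notin L'(B\cup K_{>l})\}.$$

These are greedy choices. The columns indexed by $J^*$ form a basis of $L(B)$ modulo $L(B\setminus J)$, and those indexed by $K^*$ form a basis of $L'(B\cup K)$ modulo $L'(B)$. Define

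$$Y=(B\setminus J)\cup K^*,\qquad X=Y\cup J^*,\qquad Z=X\cup K .$$

By (A1) and (A2), all sets between $B\setminus J$ and $B\cup K$ belong to $\mathcal F$. Moreover, $L'(Y)=L'(Z)=L'(B\cup K)$, and the columns indexed by $J^*\cup K$ are independent modulo $L(B\setminus J)$. By (2.1), $[Y,Z]$ is a cube of $\mathcal F$.

The set $B_0=(B\setminus J)\cup J^*$ satisfies $L(B_0)=L(B)$. Adding $K^*$ to it raises both $\dim L$ and $\dim L'$ by $|K^*|$. Therefore

$$d(X)=d(B_0)=d(B). \tag{3.3}$$

*Injectivity.* Since $J=B\setminus Y$ and $K=Z\setminus B$, it suffices to show that $X$ determines $B$. For $T\in\mathcal F$, let

$$G(T)=\{(\lambda(x),c^Tx)\mid x\in U[T^c]\}.$$

If $c-A^Ty\in W[T]$, then $c^Tx=(b+H\lambda(x))^Ty$ on $U[T^c]$. Thus $G(T)$ is an affine space of dimension $d(T)$. Since $B_0\subseteq B\cap X$, equation (3.3) gives $G(B)=G(B_0)=G(X)$.

Suppose that another admissible triple $(\tilde B,\tilde J,\tilde K)$ gives the same $X$, with $\tilde B\ne B$. Let $j$ be the least index in the symmetric difference of $B$ and $\tilde B$, say $j\in B\setminus\tilde B$. By (A1) and (A2) there are

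$$x\in U[N\cup J_{>j}]\ \text{ with }x_j\ne0,\qquad s\in W[\tilde B\cup\tilde K_{>j}]\ \text{ with }s_j\ne0 .$$

Only indices $l\in B\setminus\tilde B$ contribute to $x^Ts$. Such an index belongs to $J$ if $l\notin X$, and to $\tilde K$ if $l\in X$. Hence every term with $l>j$ vanishes, and $x^Ts=x_js_j\ne0$.

On the other hand, $G(B)=G(X)=G(\tilde B)$. So some $\tilde x$ supported in $\tilde B$ has $A\tilde x=Ax$ and $c^T\tilde x=c^Tx$. Since $s\in c+\operatorname{range}A^T$, we get $x^Ts=\tilde x^Ts=0$. This contradiction proves the first statement.

*The strict case.* Assume also (A3) and (A4). We must show that $[Y,Z]\subseteq\mathcal F^\circ$. Subsets of nbc sets are nbc sets, so it suffices to show that $Z$ is an nbc set of $W$ and that $Y^c$ is an nbc set of $U$. We already know that $W[Z]$ and $U[Y^c]$ are nonempty.

Consider $Z$. For $j\in N$, the required condition follows from (A2), since $Z_{>j}\subseteq B\cup K_{>j}$. Let $j\in B$, and suppose that $s_j\equiv0$ on $W[Z_{>j}]$. By Remark 2.2(a),

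$$A_j=\sum_{l\in Z_{>j}}\alpha_lA_l$$

for some coefficients $\alpha_l$. By (3.2), those with $l\in K$ vanish. Those with $l\in J^*$ also vanish, for otherwise the largest $l\in J^*$ with $\alpha_l\neq0$ would satisfy $A_l\in L(B\setminus J_{\ge l})$. Thus $A_j\in L((B\setminus J)_{>j})$, and $s_j$ is constant on $W[(B\setminus J)_{>j}]$. This space contains the nonempty space $W[B]$, so the constant is zero, contrary to (A3).

Consider $Y^c$. For $j\in B$, the required condition follows from (A1), since $(Y^c)_{>j}\subseteq N\cup J_{>j}$. Let $j\in N$. The coordinate $x_j$ vanishes on the nonempty space $U[N]$, so by (A4) it is nonconstant on $U[(N\setminus K)_{>j}]$. Remark 2.2(b), equation (3.2), and the definition of $K^*$ give

$$A_j\in L'(B\cup N_{<j}\cup K_{>j})=L'\big((B\setminus J)\cup N_{<j}\cup K^*_{>j}\big)\subseteq L'([n]_{<j}\cup Y_{>j}).$$

By Remark 2.2(b) again, $x_j$ is nonconstant on $U[(Y^c)_{>j}]$, as required. □

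Let $\mathcal B=\{X\subseteq[n]\mid m-p\le|X|\le m\}$.

**Lemma 3.4.** *Every nonempty family $\mathcal G$ satisfies $M_k(\mathcal G)\le R_k|\mathcal G|$. If equality holds and $0<r_k<n$, then $\mathcal G=\mathcal B$ and* (G1) *holds.*

*Proof.* We first bound the number of directions in which a cube can leave a set $T$ with $d(T)=l$.

If deleting $j$ from $T$ lowers $d$, then $j$ belongs to every column basis of $A_T$. By (2.1), the number of such indices is at most $\dim L(T)\le r_l$.

If adding $j$ to $T$ raises $d$, then $A_j\in L'(T)$. At least $m-\dim L'(T)$ columns of $A$ lie outside $L'(T)$. The number of such indices is therefore at most

$$n-|T|-m+\dim L'(T)\le n-\dim L(T)-m+\dim L'(T)=n-r_l .$$

Let $\mathcal G_l=\{T\in\mathcal G\mid d(T)=l\}$ and $\theta_l=|\mathcal G_l|/a_l$. Let $C_{ij}$ be the number of cubes with $d(Y)=i$ and $d(Z)=j$. For $i\le l\le j$, count the incidences between these cubes and $\mathcal G_l$. The two bounds above give

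$$\binom{j-i}{l-i}C_{ij}\le|\mathcal G_l|\binom{r_l}{l-i}\binom{n-r_l}{j-l}. \tag{3.4}$$

Equivalently,

$$C_{ij}\le\theta_l\,\frac{n!}{r_i!\,(j-i)!\,(n-r_j)!},$$

where the last factor does not depend on $l$. Writing $r=r_k$, we obtain

$$M_k(\mathcal G)=\sum_{i\le k\le j}\binom{j-i}{k-i}C_{ij}\le\sum_{i\le k\le j}a_k\binom r{k-i}\binom{n-r}{j-k}\min_{i\le l\le j}\theta_l . \tag{3.5}$$

To estimate this sum, define for $0\le u\le k\le v\le p$

$$R(u,v)=\frac{a_k\,\Phi_{k-u}(r)\,\Phi_{v-k}(n-r)}{a_u+\dots+a_v}.$$

For $l\ge k$ we have $a_k\binom{n-r}{l-k}=a_l\binom{r_l}r$, and for $l<k$ we have $\binom{r_l}r=0$. So $R(u,v)$ is $\Phi_{k-u}(r)$ times the mean of the numbers $\binom{r_l}{r}$, $u\le l\le v$, with weights $a_l$. Hence $R(u,v)$ is nondecreasing in $v$, and strictly increasing if $r>0$.

Similarly, $R(u,v)$ is $\Phi_{v-k}(n-r)$ times the weighted mean of the numbers $\binom{n-r_l}{n-r}$. Hence it is nonincreasing in $u$, and strictly decreasing if $r<n$. In particular, $R(u,v)\le R(0,p)=R_k$.

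For $z\ge0$ let $I_z=\{l\mid\theta_l>z\}$. The right side of (3.5) equals $\int_0^\infty w(z)\,dz$, where

$$w(z)=\sum_{\substack{i\le k\le j\\ \{i,\dots,j\}\subseteq I_z}}a_k\binom r{k-i}\binom{n-r}{j-k}.$$

If $k\notin I_z$, then $w(z)=0$. Otherwise, let $\{u,\dots,v\}$ be the maximal run of consecutive members of $I_z$ containing $k$. Then $w(z)=R(u,v)(a_u+\dots+a_v)$. In both cases,

$$w(z)\le R_k\sum_{l\in I_z}a_l . \tag{3.6}$$

Integration gives $M_k(\mathcal G)\le R_k\sum_la_l\theta_l=R_k|\mathcal G|$.

Suppose now that equality holds and $0<r<n$. Inequality (3.6) is strict when $I_z$ is a nonempty proper subset of $\{0,\dots,p\}$, so all the $\theta_l$ are equal. Equality in (3.5) then forces equality in (3.4) for $i=0$, $j=p$, and every $l$. Thus each $T\in\mathcal G_l$ lies in exactly

$$\binom{r_l}l\binom{n-r_l}{p-l}\ge1 \tag{3.7}$$

cubes of dimension $p$.

Apply this to the two ends of such a cube $[Y,Z]$. The set $Z$ has $m$ indices whose deletion lowers $d$, so $|Z|\ge\dim L(Z)=m$. The set $Y$ has $n-m+p$ indices whose addition raises $d$, so $|Y|\le m-p$. Since $|Z|=|Y|+p$, both inequalities are equalities. Consequently every $T\in\mathcal G_l$ has size $r_l$.

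Now (3.7) is the number of *all* intervals $[Y,Z]$ containing $T$ with $|Y|=m-p$ and $|Z|=m$, so all of them are cubes. Thus $\mathcal G$ is closed under additions and deletions of single indices within $\mathcal B$. Since $p\ge1$, these moves connect $\mathcal B$, and so $\mathcal G=\mathcal B$. Every set of size $m$ then has rank $m$, and every set of size $m-p$ has $d=0$. This is (G1). □

*Proof of Theorem 3.1.* Part (a) follows from (3.1) and Lemmas 3.2–3.4, with $\mathcal G=\mathcal F$ or $\mathcal G=\mathcal F^\circ$.

For (b), assume general position. The spaces $U[T^c]$ and $W[T]$ have dimensions $|T|-m+p$ and $m-|T|$ when these numbers are nonnegative, and are empty otherwise. Hence no coordinate outside $S$ vanishes identically on a nonempty $U[S]$ or $W[S]$. It follows that $\mathcal F=\mathcal F^\circ=\mathcal B$. It also follows that admissibility and strict admissibility both reduce to

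$$|B\setminus J|\ge m-p,\qquad|B\cup K|\le m.$$

For such triples, $d(B)=k$ means $|B|=r_k$. There are $a_k\Phi_k(r_k)\Phi_{p-k}(n-r_k)$ of them, and $|\mathcal B|=a_0+\dots+a_p$. This proves (b).

For (c), Lemma 3.4 shows that (G1) holds and that the relevant family, $\mathcal F$ or $\mathcal F^\circ$, equals $\mathcal B$. We check that a failure of (G2) makes both families different from $\mathcal B$.

Suppose that $W[T]\ne\emptyset$ with $|T|=m+1$. Then $T\in\mathcal F\setminus\mathcal B$. For $j=\min T$, the space $W[T\setminus\{j\}]$ is a single point with $s_j=0$, so $T\setminus\{j\}\in\mathcal B\setminus\mathcal F^\circ$.

Suppose instead that $U[T^c]\ne\emptyset$ with $|T|=m-p-1$. Again $T\in\mathcal F\setminus\mathcal B$. For $j=\min T^c$, the space $U[T^c\setminus\{j\}]$ is a single point with $x_j=0$, so $T\cup\{j\}\in\mathcal B\setminus\mathcal F^\circ$. □

The next two corollaries hold under the assumptions of Theorem 3.1, for either distribution of $\sigma$.

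**Corollary 3.1.** *We have $\mathbf E\nu\le R_0+\dots+R_p$, with equality if and only if the data are in general position. Moreover, with $\mu=\min\{m,n-m+p\}$,*

$$\mathbf E\nu\le\sum_{h=0}^p2^h\binom\mu h\le(2\mu+1)^p .$$

*Proof.* If $n\ge2$, one of $r_{p-1}$ and $r_p$ lies strictly between $0$ and $n$. If $n=1$, all data are in general position. So the first statement follows from Theorem 3.1.

A cube of dimension $h$ contributes $2^h$ to $\sum_kM_k(\mathcal G)$. Counting these cubes by their largest sets shows that there are at most $\binom mh|\mathcal G|$ of them. Counting them by their smallest sets gives the bound $\binom{n-m+p}h|\mathcal G|$. This proves the second statement. □

**Corollary 3.2.** *Let $p=1$. The mean numbers of breakpoints (including finite ends of the domain), linear pieces, and optimal partitions are at most*

$$\frac{m(n-m+2)}{n+1},\qquad\frac{(m+1)(n-m+1)}{n+1},\qquad 1+\frac{2m(n-m+1)}{n+1},$$

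*respectively. All three bounds are attained in general position.*

*Proof.* By Theorem 3.1 of [4], $f_0$ counts the breakpoints and $f_1$ counts the linear pieces. The three numbers are $R_0$, $R_1$, and $R_0+R_1$. □

**Corollary 3.3.** *Consider $n$ hyperplanes in $\mathbf R^m$ whose normals span $\mathbf R^m$, and let $1\le k\le m$. The mean number of faces of codimension $k$ of a uniformly chosen chamber is at most*

$$2^k\binom nk\frac{\Phi_{m-k}(n-k)}{\Phi_m(n)} .$$

*If $k<n$, equality holds exactly when any $m$ of the hyperplanes meet in a single point and no $m+1$ have a common point.*

*Proof.* Write the hyperplanes as $A_j^Ty=c_j$, and take $p=m$, $H=I$, and $b=0$. Then $U=\mathbf R^n$, and $\Sigma^\circ$ indexes the chambers. By Proposition 2.1, the optimal partitions for $\sigma$ correspond to the nonempty faces of its closed chamber. The face with active set $B$ has codimension $\dim L(B)=d(B)$. Apply Theorem 3.1. □

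This bound is a weighted mean of the numbers $2^k\binom lk$, $0\le l\le m$, with positive weights. It is therefore strictly below the bound $2^k\binom mk$ of [7] and [17], and it tends to that bound as $n\to\infty$.

## 4. The Average Cost of the Parametric RHS LP Algorithm

In this section $p=1$, and $\bar b$ denotes the single column of $H$. The algorithm of [4] uses an oracle that solves an LP problem and identifies its optimal face. One call can be implemented by solving two ordinary LP problems.

The algorithm first solves the problem at a given value $\lambda^*$ for which it is solvable. It then moves through the optimality intervals to the right of $\lambda^*$, and afterwards through those to the left. At each interval, one call either finds the next optimal partition or shows that there is none. The starting interval is treated in both directions, so there are at most $\nu+2$ calls in all.

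The relevant conditioning event is therefore solvability at the given $\lambda^*$. Let $\kappa$ be the largest size of an inclusion-minimal set $X$ with $\bar b\in\operatorname{range}A_X$. The columns of such a set are independent, so $\kappa\le m$.

**Theorem 4.1.** *Let $A$ have rank $m$, let $\bar b\ne0$, and fix $b$, $c$, and $\lambda^*$. Let $\sigma$ be uniform among the sign vectors for which $(P^\sigma_{\lambda^*})$ has an optimal solution. Then $\mathbf E\nu\le2\kappa+1$. Hence the algorithm of* [4] *makes at most $2\kappa+3\le2m+3$ oracle calls on average. For rational data and a polynomial-time LP solver, its expected running time is polynomial.*

*Proof.* Let $\Sigma^*\subseteq\Sigma$ be the set of these sign vectors, and let $\mathcal F_1=\{X\in\mathcal F\mid d(X)=1\}$. For $X\in\mathcal F_1$, both $b$ and $\bar b$ lie in $L(X)$. Lemma 3.1(a), applied to $\{x\mid Ax=b+\lambda^*\bar b\}$ and $W$, therefore gives $|\Sigma^*|\ge|\mathcal F_1|>0$.

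Let $e$ be the number of one-dimensional cubes of $\mathcal F$. If deleting $j$ from $X\in\mathcal F_1$ lowers $d$, then $j$ belongs to every minimal subset of $X$ whose column space contains $\bar b$. Hence $e\le\kappa|\mathcal F_1|$.

By Lemmas 3.2 and 3.3, $\sum_{\sigma\in\Sigma}\nu(\sigma)\le|\mathcal F|+2e$. Since $|\Sigma|=|\mathcal F|$ and $\nu\ge1$ on $\Sigma$,

$$\sum_{\sigma\in\Sigma^*}(\nu(\sigma)-1)\le\sum_{\sigma\in\Sigma}(\nu(\sigma)-1)\le2e\le2\kappa|\Sigma^*| .\qquad\square$$

For example, consider an uncapacitated transshipment problem on a connected graph, in which $\lambda$ moves supply between two given nodes. Then $\kappa$ is the largest number of edges in a simple path between those nodes. In this setting, changing $\sigma_j$ reverses arc $j$ and negates its cost.

## 5. Remarks

(1) The bounds extend to random data. Suppose that the rank conditions hold almost surely, and that the distribution of $(A,b,c,H)$ is unchanged when any column of $A$ and the matching entry of $c$ are negated. Integrating the inequality $\sum_{\sigma\in\Sigma}f_k(\sigma)\le R_k|\Sigma|$ shows that the problem with $x\ge0$ satisfies $\mathbf Ef_k\le R_k$, conditionally on being solvable for some $\lambda$. This covers discrete and sparse distributions.

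(2) Parameters may also occur in the objective. Let the cost be $c+C\eta$ with $\eta\in\mathbf R^q$, where $[A^T,C]$ has rank $m+q$. The optimal partitions over all $(\lambda,\eta)$ are described by the spaces $U$ and $c+\operatorname{range}[A^T,C]$. The same spaces arise from the RHS problem with constraints $Ax=b+H\lambda$ and $C^Tx=\lambda'$. Hence the bounds of Corollary 3.1 hold with $m+q$ and $p+q$ in place of $m$ and $p$.

(3) Lemmas 3.1 and 3.2 are exact counts. They show that each mean in Theorem 3.1 depends only on which of the spaces $U[S]$ and $W[S]$ are nonempty and on their dimensions. A problem with exponentially many breakpoints therefore has the same mean as every other problem with the same pattern of linear dependencies.

(4) Our results concern means under fair, independent sign changes. They do not bound the number of partitions for a prescribed $\sigma$, and they do not count degenerate simplex pivots. We do not know whether general position is also extremal for the optimal tripartitions of parametric convex quadratic programs. The factorization into primal and dual conditions used in Lemma 3.2 is not available there.
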